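# How Far Can Sparsity-Aware Smoothing Be Improved? Sharp Limits for Randomly Labeled Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-aware randomized smoothing certifies classifiers on binary data by flipping zeros and ones independently, with two different probabilities. We ask how much any other noise can gain under the same top-class-probability certificate. The noise may be correlated, may depend on the input and may use any output alphabet, but it is chosen before the training set. We compare schemes that fit the same exponential number of randomly labeled i.i.d. Bernoulli vectors, with vanishing error under noise, as the dimension tends to infinity. We reduce this comparison to an optimization over channels acting on one bit. At fixed density, two flip probabilities attain the optimal exponent of the number of Monte Carlo samples as the radii grow. At vanishing density $s$, with $s^{-\lambda}$ samples, they can be beaten. In the limit of large radii, and for a suitable $\lambda$, a scheme with three output symbols certifies $1.5958\ldots$ times as many additions. In that limit no scheme gains a larger factor for any $\lambda$.

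## 1 Introduction

A smoothing certificate has two ingredients: a noise distribution, and a bound on how much an attack can change the vote of a classifier under that noise. For binary data, Bojchevski, Gasteiger and Günnemann (2020) proposed deleting each one with probability $p_-$ and flipping each zero with probability $p_+$. They computed the exact certificate against $r_a$ additions and $r_d$ deletions. On sparse data it gave substantially larger radii than symmetric flips (Lee et al., 2019) or ablation (Levine and Feizi, 2020).

Their certificate is tight for their noise. This leaves open whether the noise is the right one. One could correlate the flips, hash or encode the input first, adapt the noise to the input, or pass soft evidence to the classifier. Known impossibility results for general schemes, such as that of Yang et al. (2020), concern norms on $\mathbb R^d$ and give orders of magnitude. They do not decide between these options.

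A comparison needs a measure of utility, since noise that erases the input is perfectly robust. We use the number of randomly labeled examples that a base classifier can fit through the noise. Unlike a variance or a flip rate, this makes sense for every output alphabet. For i.i.d. Bernoulli inputs whose dimension tends to infinity, and noise chosen before the training set, we obtain three results.

1. **A reduction to one bit.** The quantity that governs certification is asymptotically maximized by applying a single channel independently to all coordinates (Proposition 2).
2. **Optimality at fixed density.** As the radii grow with any limiting ratio, the best choice of $(p_+,p_-)$ attains the optimal exponent of the sample budget among all schemes (Proposition 3).
3. **The exact gap at vanishing density.** With a budget polynomial in the inverse density, and in the limit of large radii, the largest possible gain in the addition radius is $1+1/\gamma_1=1.5958\ldots$, where $(1+\gamma_1)e^{-\gamma_1}=1/2$. Three output symbols attain it (Propositions 4 and 5).

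The main idea is that a test between a clean and an attacked input already knows every coordinate on which they agree. It can inspect these coordinates in random order and stop when it likes. We show that it can stop at a time when the remaining bits are nearly independent given the noisy output, and still carry their share of its information. At that time an arbitrary scheme looks like a coordinatewise one.

## 2 Background and Preliminaries

Inputs lie in $\{0,1\}^d$ and logarithms are natural. All proofs are in Appendix A.

### 2.1 Schemes and Certificates

A *scheme* $\phi$ assigns to every input $x$ a probability measure $P_x$ on some measurable space, and $\phi(x)$ is a sample from $P_x$. A *channel* is a pair of probability measures $W=(W_0,W_1)$. It defines the *coordinatewise scheme* $P_x=\bigotimes_i W_{x_i}$. The *flip schemes* of Bojchevski et al. have $W_0=\mathrm{Ber}(p_+)$ and $W_1=\mathrm{Ber}(1-p_-)$.

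Suppose a base classifier $f$ returns the label $y$ on $\phi(x)$ with probability at least $p$. The best guarantee at another input $\tilde x$ is then
$$\rho_{x,\tilde x}(p)=\inf\Big\{\int h\,dP_{\tilde x}:\ 0\le h\le1,\ \int h\,dP_x\ge p\Big\}.$$

In the standard procedure (Cohen et al., 2019), one draws $N$ samples and counts the votes for $y$. One then forms the Clopper–Pearson lower bound $\underline p$ at a fixed level $\alpha\in(0,1/2]$. The pair $(x,y)$ is *certified* on a set $\mathcal B(x)$ if $\rho_{x,\tilde x}(\underline p)>1/2$ for all $\tilde x\in\mathcal B(x)$. We use only that $\underline p\le\alpha^{1/N}$, with equality for a unanimous vote.

### 2.2 Overlap

For $K\ge1$ define the *overlap*
$$\omega_K(P,\tilde P)=\int\min(K\,dP,\ d\tilde P).$$
This is one minus a hockey-stick divergence (see Dvijotham et al., 2020). It controls the sample budget in both directions.

**Proposition 1.** *(a) If $x$ can be certified with $N$ samples, then $\omega_N(P_x,P_{\tilde x})\ge1/2$ for all $\tilde x\in\mathcal B(x)$.*

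*(b) If $\omega_K(P_x,P_{\tilde x})\ge1/2+\delta$ for all $\tilde x\in\mathcal B(x)$, where $\delta>0$, then a unanimous vote of $N>K\ln(1/\alpha)/\delta$ samples certifies $x$.*

## 3 Threat Model and Utility

The attacker may turn up to $r_a$ zeros into ones and up to $r_d$ ones into zeros. We write $\mathcal B_{r_a,r_d}(x)$ for the resulting set and put $r=r_a+r_d$.

Let $\mu$ be the law of independent $\mathrm{Ber}(s)$ bits, where $0<s\le1/2$. Put $L=\ln(1/s)$, and let $H(s)$ be the binary entropy. A *training set of rate $R$* consists of $M=\lceil e^{dR}\rceil$ independent inputs $x_j\sim\mu$ with independent uniform labels $y_j\in\{\pm1\}$. Let $J$ be a uniform index.

**Definition.** Consider a sequence of schemes, one for each $d$, that do not depend on the training set.

- It *fits rate $R$* if there are base classifiers $f$, depending on the training set, with $\Pr(f(\phi(x_J))=y_J)\to1$.
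- It *certifies $(r_a,r_d)$ at rate $R$ with $N$ samples* if these classifiers can be chosen so that, in addition, $(x_J,y_J)$ is certified on $\mathcal B_{r_a,r_d}(x_J)$ with probability tending to one.

The radii are always held fixed while $d\to\infty$. Some independence from the training set is needed for the question to be meaningful, since otherwise $\phi$ could simply output the label of the nearest training point.

## 4 Reduction to Coordinatewise Noise

We test a scheme on a random attack. Let $\chi=(0^{r_a},1^{r_d})$ and let $\tilde\chi$ be its complement. Choose a uniform ordered tuple $C$ of $r$ distinct coordinates. Put $x_C=\chi$ and $\tilde x_C=\tilde\chi$, and give $x$ and $\tilde x$ the same independent $\mathrm{Ber}(s)$ bits elsewhere. Let $\bar\omega_N(\phi)=\mathbb E\,\omega_N(P_x,P_{\tilde x})$.

For a channel $W$, let $I(W)$ be the mutual information between a $\mathrm{Ber}(s)$ input and the output.

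**Proposition 2.** *Fix $s$, $N$, the radii and $0<R<H(s)$. The supremum of $\limsup_d\bar\omega_N(\phi)$ over all sequences of schemes that fit rate $R$ equals*
$$\Omega=\max_{W:\ I(W)\ge R}\ \omega_N\big(W_0^{\otimes r_a}\otimes W_1^{\otimes r_d},\ W_1^{\otimes r_a}\otimes W_0^{\otimes r_d}\big).$$
*Coordinatewise schemes approach it. If some sequence certifies $(r_a,r_d)$ at rate $R$ with $N$ samples, then $\Omega\ge1/2$.*

**Why expected divergences do not suffice.** The certificate constrains only the median of a likelihood ratio. Almost half of $P_{\tilde x}$ may be singular to $P_x$, so the Kullback–Leibler divergence may be infinite. Our proof therefore controls the overlap directly.

**Uniformity in the density.** The underlying estimate (Lemma 2) needs only $sd/L\to\infty$. It therefore also covers adjacency matrices of graphs with bounded average degree.

## 5 Fixed Density: Two Flip Probabilities Suffice

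Fix $s$ and $0<R<H(s)$. Let $N^{\rm all}(r_a,r_d)$ be the least $N$, independent of $d$, with which some sequence of schemes certifies $(r_a,r_d)$ at rate $R$. Define $N^{\rm flip}$ in the same way using flip schemes only. Write $D$ for the Kullback–Leibler divergence, with $0\cdot\infty=0$.

**Proposition 3.** *Let $r\to\infty$ with $r_a/r\to a\in[0,1]$. Then $r^{-1}\ln N^{\rm all}$ and $r^{-1}\ln N^{\rm flip}$ both converge to*
$$\Lambda(a)=\min_{(p_+,p_-):\ I(W)\ge R}\ \big[aD(W_1\|W_0)+(1-a)D(W_0\|W_1)\big].$$
*The minimum is attained with $p_+=0$ if $a=0$, and with $p_-=0$ if $a=1$.*

Thus one two-parameter family is optimal to first order in every direction of the $(r_a,r_d)$ plane. Bojchevski et al. observed that setting $p_+=0$ improved their deletion certificates. In our model this choice has the best exponent among all schemes.

## 6 Vanishing Density: A Third Symbol Helps

Throughout this section we assume, for constants $0<\kappa<1$ and $\lambda\ge0$,
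$$s\to0,\qquad sd/L\to\infty,\qquad R=\kappa sL,\qquad N\to\infty,\qquad (\ln N)/L\to\lambda. \tag{1}$$
Since $H(s)\sim sL$, the scheme must retain a fraction $\kappa$ of the entropy of the input. The budget is $N=s^{-\lambda+o(1)}$. Flip probabilities may depend on $d$.

### 6.1 Which Radii Can Be Certified

The answer depends on a random variable $U\in[0,1]$, which measures the evidence that the output gives about a one, in units of $L$. Let $U_1,U_2,\dots$ be independent copies of $U$, and consider the condition
$$\Pr(U_1+\dots+U_{r_a}\le\lambda)\ge\tfrac12. \tag{2}$$

**Proposition 4.** *Assume (1), and fix $r_a\ge1$ and $r_d\ge0$.*

*(a) If a sequence of schemes certifies $(r_a,r_d)$, then some $U\in[0,1]$ with $\mathbb EU\ge\kappa$ satisfies (2). For flip schemes, $U$ can be taken to have at most one nonzero value.*

*(b) If some $U\in[0,1]$ with $k$ nonzero values and $\mathbb EU>\kappa$ satisfies (2), then coordinatewise schemes with $k+1$ output symbols certify $(r_a,r_d)$. For $k=1$ these are flip schemes.*

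**Additions are the constraint.** The fixed deletion radius does not appear in (2).

**Small budgets.** If $\lambda=0$, every scheme needs $(1-\kappa)^{r_a}\ge1/2$, and flips succeed when this inequality is strict. Apart from ties, flips are then exactly optimal.

### 6.2 The Three-Symbol Scheme

Let $0<\lambda<r_a$ and $q=2^{-1/r_a}$. Take $U=\lambda/r_a$ with probability $q$, and $U=1$ otherwise. Up to an arbitrarily small slack in the parameters, Proposition 4 gives this channel:

| Input bit | *sure* | *maybe* | *no* |
|---|---|---|---|
| 1 | $1-q$ | $q$ | $0$ |
| 0 | $(1-q)s$ | $q\,s^{\lambda/r_a}$ | remainder |

The two informative symbols use different resources. The symbol *sure* nearly exposes an added bit, and the threshold $1/2$ tolerates such exposure half of the time. The symbol *maybe* gives weak evidence, which the sample budget absorbs. A flip scheme has only one level of evidence and must trade one resource against the other.

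Let $r^{\rm all}$ and $r^{\rm flip}$ be the largest $r_a$ certified under (1), for a fixed $r_d$, by arbitrary schemes and by flip schemes respectively (zero if there is none). Define $\gamma_k$ by $\Pr(\mathrm{Poi}(\gamma_k)\le k)=1/2$, so that $\gamma_0=\ln2$ and $\gamma_1=1.678\ldots$. Put $u_0=1$ and $u_k=\min(1,\lambda/k)$ for $k\ge1$.

**Proposition 5.** *Assume (1).*

*(a) Schemes with at most three symbols give $r^{\rm all}\ge(\lambda+\ln2)/\kappa-2$. If $\lambda\le0.48$, then also $r^{\rm all}\le(\lambda+\ln2)/\kappa$.*

*(b) As $\kappa\to0$, we have $\kappa\,r^{\rm flip}\to F_{\rm flip}(\lambda):=\sup_{k\ge0}\gamma_ku_k$. For $\lambda\le1$ this equals $\max(\ln2,\gamma_1\lambda)$.*

*(c) We have*
$$\max_{\lambda\ge0}\ \limsup_{\kappa\to0}\ \frac{r^{\rm all}}{r^{\rm flip}}=1+\frac1{\gamma_1}=1.5958\ldots$$
*At $\lambda=(\ln2)/\gamma_1\approx0.413$ the ratio converges to this value, and three symbols attain it.*

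### 6.3 Instantiating the Bounds for Graphs

Let the input be the adjacency matrix of $G(n,c/n)$ for a constant $c>0$. Then $d=\binom n2$ and $s=c/n$, and (1) holds with $N=n^{\lambda+o(1)}\to\infty$. The impossibility statements hold for all base classifiers, including graph neural networks.

The saving in samples can be polynomial even for one added edge. Take $r_a=1$ and $\kappa>1/2$.

- If $U$ has one nonzero value and mean at least $\kappa$, that value is at least $\kappa$ and has probability above $1/2$. So flips require $\lambda\ge\kappa$.
- Taking $U$ uniform on $\{\lambda,1\}$ shows that three symbols succeed for $2\kappa-1<\lambda<1$.
- Condition (2) forces $\mathbb EU\le(1+\lambda)/2$, so no scheme succeeds for $\lambda<2\kappa-1$.

At $\kappa=0.51$, flips need a sample exponent of at least $0.51$, while the optimal exponent is $0.02$.

## 7 Related Work

Lee et al. (2019) and Bojchevski et al. (2020) compute tight certificates for prescribed discrete noise. Later work changes the noise, for example by localizing it (Schuchardt et al., 2023) or by first selecting a subset of entities (Scholten et al., 2023). Such noise distributions are schemes in our sense, although those papers use them for collective or more structured threat models.

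The closest general result is that of Yang et al. (2020), who also allow the noise to vary arbitrarily with the input. They prove dimension-dependent limits for $\ell_p$ with $p>2$, and they optimize the shape of additive noise given the volumes of its superlevel sets. Blum et al. (2020) and Kumar et al. (2020) give related limits. Wang et al. (2022) study an inverse relation between robustness and data requirements for poisoning. Rogers et al. (2016) bound the information that approximately private mechanisms leak about product data. To our knowledge, none of these works gives matching constants over all schemes for addition and deletion certificates.

Several of our tools are classical:

- Lemma 1 consists of the soft covering and threshold decoding arguments (Han and Verdú, 1993; Shannon, 1957).
- Removing correlations by revealing coordinates is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). We need a version with relative error for rare patterns, stopped at a time when the information is still large.
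- Optimizing over laws of posteriors goes back to Witsenhausen and Wyner (1975). Harremoës and Vajda (2011) reduce trade-offs between two $f$-divergences to mixtures of binary experiments. In Lemma 3 no mixture is needed.
- After a reflection, (2) is an instance of the extremal tail problem of Hoeffding and Shrikhande (1955). Our choices of $U$ resemble its classical candidates (see Łuczak et al., 2017). The constant $\ln2$ is the mean–median gap for binomial and Poisson laws (Choi, 1994; Hamza, 1995). Lemma 4 uses the fourth moment method, as in He et al. (2010).

## 8 Conclusion

For randomly labeled Bernoulli data in high dimension, choosing the smoothing noise reduces to choosing a channel for one bit. At fixed density and large radii, the two flip probabilities of Bojchevski et al. have the optimal sample exponent. At vanishing density and polynomial budgets, their addition radius can asymptotically be improved by a factor of up to $1+1/\gamma_1$, and by no more. The full gain needs one extra output symbol and no correlation.

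## References

- Blum, Dick, Manoj, Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.
- Bojchevski, Gasteiger, Günnemann. Efficient robustness certificates for discrete data. *ICML*, 2020. arXiv:2008.12952.
- Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proc. AMS*, 1994.
- Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dvijotham et al. A framework for robustness certification of smoothed classifiers using $f$-divergences. *ICLR*, 2020.
- Hamza. The smallest uniform upper bound on the distance between the mean and the median of the binomial and Poisson distributions. *Statist. Probab. Lett.*, 1995.
- Han, Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- Harremoës, Vajda. On pairs of $f$-divergences and their joint range. *IEEE Trans. Inf. Theory*, 2011.
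- He, Zhang, Zhang. Bounding probability of small deviation: a fourth moment approach. *Math. Oper. Res.*, 2010.
- Hoeffding, Shrikhande. Bounds for the distribution function of a sum of independent, identically distributed random variables. *Ann. Math. Statist.*, 1955.
- Kumar, Levine, Goldstein, Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- Lee, Yuan, Chang, Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.
- Levine, Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.
- Łuczak, Mieczkowska, Šileikis. On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. *Statist. Probab. Lett.*, 2017.
- Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
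- Raghavendra, Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Rogers, Roth, Smith, Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.
- Scholten, Schuchardt, Bojchevski, Günnemann. Hierarchical randomized smoothing. *NeurIPS*, 2023.
- Schuchardt, Wollschläger, Bojchevski, Günnemann. Localized randomized smoothing for collective robustness certification. *ICLR*, 2023.
- Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.
- Wang, Levine, Feizi. Lethal dose conjecture on data poisoning. *NeurIPS*, 2022.
- Witsenhausen, Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.
- Yang, Duan, Hu, Salman, Razenshteyn, Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020. arXiv:2002.08118.

## A Proofs

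### A.1 Basic Facts

*Proof (Proposition 1).* Minimizing pointwise gives
$$\omega_K(P_x,P_{\tilde x})=\min_{0\le h\le1}\Big[K\int(1-h)\,dP_x+\int h\,dP_{\tilde x}\Big].$$
Also $1/(2N)\le1-\alpha^{1/N}\le\ln(1/\alpha)/N$.

For (a), take $K=N$. Either the first term is at least $1/2$, or $\int h\,dP_x\ge\underline p$ and the second term exceeds $1/2$. For (b), the identity gives $\rho_{x,\tilde x}(\alpha^{1/N})\ge\omega_K-K\ln(1/\alpha)/N>1/2$. $\square$

**Planting a pattern.** For a pattern $v$, let $\mu(v)$ be its probability under independent $\mathrm{Ber}(s)$ bits. Take $n$ such bits and $v\in\{0,1\}^r$. Let $A_n(v)$ be the fraction of ordered $r$-tuples of distinct positions that show $v$, divided by $\mu(v)$. This variable is nonnegative and has mean one. If $sn\to\infty$, the numbers of ones and zeros concentrate, so it tends to one in probability. Hence
$$\mathbb E|A_n(v)-1|=2\,\mathbb E(1-A_n(v))_+\to0. \tag{3}$$
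The input $x$ of the random attack has density $A_d(\chi)$ with respect to $\mu$, while $x_J\sim\mu$. So when $sd\to\infty$, Proposition 1(a) shows that every sequence certifying $(r_a,r_d)$ with $N$ samples has
$$\bar\omega_N(\phi)\ge\tfrac12-o(1). \tag{4}$$

**Posteriors.** For $t\in[0,1]$ put
$$w_1(t)=\frac ts,\qquad w_0(t)=\frac{1-t}{1-s},\qquad \psi(t)=t\ln w_1(t)+(1-t)\ln w_0(t).$$
For $v\in\{0,1\}^r$ put $\Pi_v(t_1,\dots,t_r)=\prod_kw_{v_k}(t_k)$.

Given a channel, let $\nu$ be the law of the posterior probability that its $\mathrm{Ber}(s)$ input was one. The posterior is a sufficient statistic, so we may identify the channel with $W_b=w_b\,\nu$. Every law $\nu$ on $[0,1]$ with mean $s$ arises in this way. We have $I(W)=\int\psi\,d\nu$, and the overlap in Proposition 2 equals $\int\min(N\Pi_\chi,\Pi_{\tilde\chi})\,d\nu^{\otimes r}$. Both are weakly continuous in $\nu$, and the laws with mean $s$ form a weakly compact set.

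With $\ln_+=\max(\ln,0)$, we will use
$$\psi(t)\le t\ln_+(t/s)+2s,\qquad t\ln^2w_1(t)+(1-t)\ln^2w_0(t)\le t(L^2+1)+2s. \tag{5}$$
The first bound follows from $-\ln(1-s)\le2s$. For the second, use $y\ln^2y\le(1-y)^2$ on $[0,1]$. The two terms are at most $tL^2$ and $t$ when $t\ge s$, and each is at most $s$ when $t\le s$.

**Information density.** Let $X\sim\mu$ and $Z\sim P_X$, and let $P$ be the law of $Z$. Put $\ell(x,z)=(dP_x/dP)(z)$ and $\imath=\ln\ell(X,Z)$.

**Lemma 1.** *Let $K>0$.*

*(a) If some base classifier has $\Pr(f(\phi(x_J))\ne y_J)\le\varepsilon$, then $\Pr(\imath\le\ln K)\le2\varepsilon+\sqrt{K/M}$.*

*(b) Some base classifier has error probability at most $\Pr(\imath\le\ln K)+M/K$.*

*Proof.* (a) Since $|f|\le1$,
$$1-2\varepsilon\le\mathbb E\int\Big|\frac1M\sum_jy_j\,\ell(x_j,z)\Big|\,dP(z).$$
The terms with $\ell>K$ contribute at most $\Pr(\imath>\ln K)$. For fixed $z$, the variables $y_j\ell\,\mathbf 1\{\ell\le K\}$ are independent and centered. Their second moments are at most $K$, because $\mathbb E\,\ell(x_j,z)=1$. They therefore contribute at most $\sqrt{K/M}$.

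(b) Output the label of the first $j$ with $\ell(x_j,z)>K$, or any label if there is none. The true index fails this test with probability $\Pr(\imath\le\ln K)$. By Markov's inequality, each other index passes it with probability at most $1/K$. $\square$

### A.2 The Reduction

**Lemma 2.** *Fix the radii. Suppose that $sd/L\to\infty$, that $R/(sL)$ is a positive constant, and that the schemes fit rate $R$. The budget $N$ may depend on $d$. For each statement below there are laws $\nu=\nu^{(d)}$ on $[0,1]$, with mean $(1+o(1))s$ and $\int\psi\,d\nu\ge(1-o(1))R$, for which it holds.*

*(a) $\bar\omega_N(\phi)\le\int\min(N\Pi_\chi,\Pi_{\tilde\chi})\,d\nu^{\otimes r}+o(N)$.*

*(b) If $r_d=0$, then $\bar\omega_N(\phi)\le\int\min(2^rN,\Pi_{\tilde\chi})\,d\nu^{\otimes r}+o(1)$.*

*For flip schemes, the support of $\nu$ has at most one point above $s$.*

*Proof.* Reveal the coordinates of $X$ in an independent uniform order $\sigma$. Put $Y_m=X_{\sigma(m)}$, and let $\mathcal F_m$ be generated by $Z$ and $(\sigma(j),Y_j)_{j\le m}$. Given $\mathcal F_m$, the order of the unrevealed coordinates is uniform and independent of $X$.

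For a tuple $B$ of distinct unrevealed coordinates, define
$$g_m(B,v)=\Pr(X_B=v\mid\mathcal F_m)/\mu(v).$$
Below, $\operatorname{avg}$ denotes an average over such tuples. Let $\nu_m$ be the empirical law of the numbers $\Pr(X_i=1\mid\mathcal F_m)$ over unrevealed $i$. Let $s_m$ be its mean, and put $I_m=\int\psi\,d\nu_m$.

*Step 1: correlations are small at most times.* Fix $1\le k<r$, $v\in\{0,1\}^k$ and $b\in\{0,1\}$. For $m\le d-r$ put
$$\Delta_m(v,b)=\operatorname{avg}_{(B,i)}\big|g_m((B,i),(v,b))-g_m(B,v)\,g_m(i,b)\big|,\qquad e_m=\mathbb E\Delta_m(v,b).$$
Let $B^*$ consist of the last $k$ entries of $\sigma$, and put $G_m=g_m(B^*,v)$. This is a martingale for $\mathcal F_m$ enlarged by $B^*$. It has mean one and takes values in $[0,s^{-r}]$.

Put $h_m=\mathbb E(\sqrt{G_{m+1}}-\sqrt{G_m})^2$. The inequality $(\sqrt p-\sqrt q)^2\le p\ln(p/q)-p+q$ gives
$$h_m\le\mathbb E[G_{m+1}\ln G_{m+1}]-\mathbb E[G_m\ln G_m].$$
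Since $0\le\mathbb E[G_m\ln G_m]\le rL$, it follows that $\sum_mh_m\le rL$.

By Bayes' rule,
$$\mathbb E\big[|G_{m+1}-G_m|\,\mathbf 1\{Y_{m+1}=b\}\big]=\mu(b)e_m,\qquad \mathbb E\big[G_{m+1}\mathbf 1\{Y_{m+1}=b\}\big]=\mu(b).$$
Cauchy–Schwarz now gives
$$(\mu(b)e_m)^2\le2h_m\,\mathbb E\big[(G_{m+1}+G_m)\mathbf 1\{Y_{m+1}=b\}\big]\le2h_m\,\mu(b)(2+e_m).$$
As $\mu(b)\ge s$, we get $e_m\le2\sqrt{h_m/s}+2h_m/s$. Therefore
$$\sum_me_m\le2\sqrt{drL/s}+2rL/s=o(d).$$

*Step 2: regular times.* The number $s_m$ is the conditional expectation of the fraction of ones among the unrevealed bits. Hence $\mathbb E|s_m-s|\le\sqrt{s/(d-m)}$, and
$$\sum_{m<d}\mathbb E|s_m-s|\le2\sqrt{sd}=o(sd). \tag{6}$$
Call $m$ *regular* if all of the following hold:

- $m\le m_0:=\lfloor(1-\delta)d\rfloor$;
- $|s_m-s|\le\delta s$;
- $\Delta_m(v,b)\le\delta$ for all $v$ and $b$.

By Markov's inequality, we can let $\delta\to0$ so slowly that $\delta sd\to\infty$ and the expected number of irregular times is $o(d)$.

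At a regular time, $\operatorname{avg}_ig_m(i,b)\le1+\delta$ for both values of $b$. Excluding at most $r$ indices raises an average of nonnegative terms by a factor of at most $1+o(1)$. Splitting off one coordinate at a time therefore gives, for every $v\in\{0,1\}^r$,
$$\operatorname{avg}_C\Big|g_m(C,v)-\prod_{k=1}^rg_m(C_k,v_k)\Big|=O(\delta). \tag{7}$$

*Step 3: some regular time is informative.* By the chain rule, $\imath=\sum_{m<d}\xi_m$, where $\xi_m=\ln g_m(\sigma(m+1),Y_{m+1})$. We have $\mathbb E[\xi_m\mid\mathcal F_m]=I_m$. By (5) and $\mathbb Es_m=s$, also $\mathbb E\xi_m^2\le s(L^2+3)$. Orthogonality of martingale differences gives
$$\mathbb E\Big(\imath-\sum_mI_m\Big)^2\le ds(L^2+3)=o((dR)^2).$$
Apply Lemma 1(a) with $\ln K=dR-\sqrt{dR}$. It follows that $\sum_mI_m\ge(1-o(1))dR$ with probability tending to one.

By (5), $0\le I_m\le4sL+L|s_m-s|$. By Step 2, the irregular times thus contribute $o(dR)$ to this sum in expectation. Consequently there is a sequence $\delta'\to0$ for which the event
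$$\mathcal E=\{\text{no regular }m\text{ has }I_m\ge(1-\delta')R\}$$
has probability $o(1)$. Note that $\mathcal E\in\mathcal F_{m_0}$. Let $\tau$ be the first regular time with $I_m\ge(1-\delta')R$, and put $\tau=d-r$ on $\mathcal E$. This is a stopping time.

*Step 4: stopping.* Let $C^*$ consist of the last $r$ entries of $\sigma$, and put
$$V_m=\min\big(Ng_m(C^*,\chi),\ g_m(C^*,\tilde\chi)\big).$$
As a minimum of martingales, this is a supermartingale for $\mathcal F_m$ enlarged by $C^*$.

Condition on $C^*$ and on all bits outside it. Then $g_{d-r}(C^*,\chi)$ and $g_{d-r}(C^*,\tilde\chi)$ are the densities of $P_x$ and $P_{\tilde x}$ with respect to the conditional law of $Z$. Hence
$$\bar\omega_N(\phi)=\mathbb EV_{d-r}\le\mathbb EV_\tau.$$

On the failure event, (3) applied to the last $d-m_0$ bits gives
$$\mathbb E[V_\tau\mathbf 1_{\mathcal E}]\le\frac{\Pr(\mathcal E,\ X_{C^*}=\tilde\chi)}{\mu(\tilde\chi)}=\mathbb E[A_{d-m_0}(\tilde\chi)\mathbf 1_{\mathcal E}]=o(1).$$

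On $\{\tau=m\}\setminus\mathcal E$, the quantity $\mathbb E[V_m\mid\mathcal F_m]$ is an average over tuples $C$. Apply (7), and then allow repeated indices. The latter costs a factor $1+o(1)$ in a quantity bounded by $(1+\delta)^r$. We obtain, uniformly,
$$\mathbb E[V_m\mid\mathcal F_m]\le\int\min(N\Pi_\chi,\Pi_{\tilde\chi})\,d\nu_m^{\otimes r}+o(N).$$
Choose a realization $\nu$ of $\nu_\tau$ outside $\mathcal E$ for which the integral is at least its conditional mean given $\mathcal E^c$. This proves (a).

For (b), first use $g_m(C,0^r)\le(1-s)^{-r}\le2^r$, and apply (7) only to $\tilde\chi$. The error then has no factor $N$.

Finally, for a flip scheme $\Pr(X_i=1\mid\mathcal F_m)=\Pr(X_i=1\mid Z_i)$. This takes at most two values and has expectation $s$, so at most one of the values exceeds $s$. $\square$

*Proof (Proposition 2).* The maximum exists by compactness. The upper bound follows from Lemma 2(a) by passing to a weak limit along a subsequence that attains the limit superior. The last assertion then follows from (4).

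Conversely, take a maximizing channel. With probability $\eta$, replace its output by a new symbol that reveals the input bit. The new channel has information at least $(1-\eta)R+\eta H(s)>R$ and overlap at least $(1-\eta)^r\Omega$. It fits rate $R$ by Lemma 1(b) and the law of large numbers. Let $\eta\to0$. $\square$

### A.3 Fixed Density

Call $aD(W_1\|W_0)+(1-a)D(W_0\|W_1)$ the *cost* of $W$.

**Lemma 3.** *Let $0<R<H(s)$. Among all channels with $I(W)\ge R$, the cost is minimized by a flip channel. One can take $p_+=0$ if $a=0$, and $p_-=0$ if $a=1$. The minimum is approached by flip channels with $0<p_\pm<1$ and $I(W)>R$.*

*Proof.* The cost equals $\int c\,d\nu$, where
$$c=\big(aw_1-(1-a)w_0\big)\ln(w_1/w_0).$$
This is a continuous map from $[0,1]$ to $(-\infty,\infty]$. So the minimum $V(R)$ is attained at some $\nu^*$.

The function $V$ is convex and nondecreasing, because cost and information are linear in $\nu$. It is finite below $H(s)$, as small positive flip probabilities show. Let $\zeta\ge0$ be a subgradient of $V$ at $R$, and put $G=c-\zeta\psi$. Every $\nu$ with mean $s$ satisfies
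$$\int G\,d\nu\ge V(R)-\zeta R\ge\int G\,d\nu^*.$$
Let $l$ be a supporting line at $s$ of the lower convex envelope of $G$. Then $G\ge l$, and $\nu^*$ is supported on $\{G=l\}$.

Direct differentiation gives
$$G''(t)=\frac{\beta(t)-\zeta}{t(1-t)},\qquad \beta(t)=\frac a{s(1-t)}+\frac{1-a}{(1-s)t}.$$
Since $\beta$ is strictly convex, $\{\beta<\zeta\}$ is an interval $(t_1,t_2)$. It is nonempty, since otherwise $G$ would be strictly convex, forcing $\nu^*=\delta_s$ and $I=0$.

The nonnegative function $G-l$ is strictly concave on $(t_1,t_2)$, so it has no zero there. By strict convexity it has at most one zero in each of $[0,t_1]$ and $[t_2,1]$. Thus $\nu^*$ has exactly two atoms, one in each interval. Labeling the larger atom by one gives a flip channel.

If $a=0$, then $\beta$ decreases, so $t_2=1$. The larger atom is then $1$, which means $p_+=0$. If $a=1$, then $t_1=0$, and likewise $p_-=0$.

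For the last claim, $V$ is continuous at $R$, so take a minimizer at a slightly larger rate. If one of its atoms is an endpoint of $[0,1]$, then $c$ is finite and continuous there. Move that atom slightly inward and adjust the weights to keep the mean. $\square$

*Proof (Proposition 3).* *Upper bound.* Fix $\varepsilon>0$. Take a flip channel with $0<p_\pm<1$, $I(W)>R$ and cost below $\Lambda(a)+\varepsilon$. Let $r$ be large and $\tilde x\in\mathcal B_{r_a,r_d}(x)$.

Under $P_{\tilde x}$, the variable $\ln(dP_{\tilde x}/dP_x)$ is a sum of at most $r$ independent bounded terms, with total mean at most $r(\Lambda(a)+2\varepsilon)$. Chebyshev's inequality gives $\omega_K\ge3/4$ for $K=e^{r(\Lambda(a)+3\varepsilon)}$.

By Lemma 1(b) the scheme fits rate $R$. So any fixed number of votes is unanimous with probability tending to one as $d\to\infty$. Proposition 1(b) gives $N^{\rm all}\le N^{\rm flip}=O(K)$.

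*Lower bound.* For $N=N^{\rm all}$, Proposition 2 provides a law $\nu_r$ with information at least $R$ and overlap at least $1/2$. For $0<\theta<1$, the inequality $\min(p,q)\le p^\theta q^{1-\theta}$ gives
$$\tfrac12\le N^\theta\Big(\int w_0^\theta w_1^{1-\theta}d\nu_r\Big)^{r_a}\Big(\int w_1^\theta w_0^{1-\theta}d\nu_r\Big)^{r_d}.$$
Both integrals are at most one and weakly continuous. Pass to a subsequence that attains $\liminf r^{-1}\ln N$ and along which $\nu_r$ converges. Let $W$ be the limiting channel. Then $I(W)\ge R$, and
$$\liminf r^{-1}\ln N\ge aD_{1-\theta}(W_1\|W_0)+(1-a)D_{1-\theta}(W_0\|W_1),$$
where $D_{1-\theta}$ is the Rényi divergence. As $\theta\downarrow0$ the right side increases to the cost of $W$. By Lemma 3 this is at least $\Lambda(a)$. $\square$

### A.4 Vanishing Density

*Proof (Proposition 4).* (a) Shrinking the ball, we may assume $r_d=0$. Take $\nu$ from Lemma 2(b), and let $s'=(1+o(1))s$ be its mean. Let $T$ have law $t\,\nu(dt)/s'$, and put
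$$U^{(d)}=\ln_+(T/s)/L\in[0,1].$$
By (5), $\int\psi\,d\nu\le s'L\,\mathbb EU^{(d)}+2s$. Hence $\mathbb EU^{(d)}\ge\kappa-o(1)$. By (4) and Lemma 2(b), independent copies $T_k$ satisfy
$$\mathbb E\min\Big(1,\ 2^rN\prod_{k\le r}\frac s{T_k}\Big)\ge\tfrac12-o(1).$$

Fix $\varepsilon>0$. We have $\Pr(T\le s^{1+\varepsilon})\le s^{1+\varepsilon}/s'=o(1)$, and outside this event $s/T\le s^{U^{(d)}-\varepsilon}$. If this bound holds for all copies and $\sum_kU^{(d)}_k>\lambda+(r+1)\varepsilon$, the minimum above is at most $2^rNs^{\lambda+\varepsilon}=o(1)$. Therefore
$$\Pr\Big(\sum_kU_k^{(d)}\le\lambda+(r+1)\varepsilon\Big)\ge\tfrac12-o(1).$$
Let $U$ be a subsequential weak limit of $U^{(d)}$. Then $\mathbb EU\ge\kappa$. The portmanteau theorem, followed by $\varepsilon\to0$, gives (2). For flip schemes each $U^{(d)}$ has at most one nonzero value, and so does the limit.

(b) Multiply $U$ by $1-\eta$ and, independently, set it to zero with probability $\eta$. For small $\eta>0$ the new variable has $\mathbb EU>\kappa$ and $\Pr(U=0)\ge\eta$. All copies are set to zero with positive probability, so for some $\delta>0$,
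$$\Pr\big(U_1+\dots+U_{r_a}\le(1-\eta)\lambda\big)\ge\tfrac12+\delta.$$
Let its nonzero values be $a_1,\dots,a_k$, with probabilities $q_1,\dots,q_k$. Define
$$W_1(j)=q_j,\qquad W_0(j)=q_js^{a_j}\qquad(1\le j\le k),$$
and put the remaining mass on the symbol $0$. Then $W_0(0)\ge W_1(0)\ge\eta$.

*Robustness.* The ratio $W_1/W_0$ equals $s^{-a_j}$ at $j\ge1$ and is at most one at $0$. The ratio $W_0/W_1$ is at most $1/\eta$ everywhere. So for every $\tilde x$ in the ball, with $P_{\tilde x}$-probability at least $1/2+\delta$,
$$dP_{\tilde x}/dP_x\le K:=\eta^{-r_d}s^{-(1-\eta)\lambda}.$$
Thus $\omega_K\ge1/2+\delta$. By (1), $N/K\to\infty$, also when $\lambda=0$. By Proposition 1(b), a unanimous vote certifies.

*Accuracy.* Under a $\mathrm{Ber}(s)$ input, the symbol $j\ge1$ has probability between $q_js^{a_j}$ and $2q_js^{a_j}$. The information density of one coordinate is therefore $a_jL+O(1)$ for input one and output $j\ge1$, and $O(1)$ in all other cases. Its conditional mean given input zero is a divergence and hence nonnegative. So its mean is at least $s(L\,\mathbb EU-O(1))$. Its second moment is $O(sL^2)$ by (5).

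Fix $\kappa'\in(\kappa,\mathbb EU)$. Bernstein's inequality gives $\Pr(\imath\le\kappa'sLd)\le e^{-csd}$ for some $c>0$. By Lemma 1(b), some classifier has error probability at most $e^{-csd}+2e^{-(\kappa'-\kappa)sLd}$. This is $o(1/N)$, because $\ln N=O(L)=o(sd)$. All $N$ votes are thus correct with probability tending to one. $\square$

### A.5 The Exact Gap

Let $S$ be a finite sum of independent $[0,1]$-valued variables. We use three known facts.

- **(F1)** $\mathbb E\varphi(S)\le\mathbb E\varphi(\mathrm{Poi}(\mathbb ES))$ for convex $\varphi$. This follows by comparing each summand with a Bernoulli variable, and then a Poisson variable, of the same mean.
- **(F2)** If $\Pr(S\le\lambda)\ge1/2$, then $\mathbb ES-\sqrt{\mathbb ES}\le\lambda$. This is Cantelli's inequality with $\operatorname{Var}S\le\mathbb ES$.
- **(F3)** $k+2/3<\gamma_k\le k+\ln2$ for all $k\ge0$ (Choi, 1994).

**Lemma 4.** *If $0\le\lambda\le0.48$, then $\Pr(S\le\lambda)\le e^{\lambda-\mathbb ES}$.*

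*Proof.* We first show that any such sum $Y$ with mean $y=1+a>1$ satisfies
$$\Pr(Y\le1)\le e^{-0.48a}. \tag{8}$$

Suppose $a\ge1/2$. By (F1), $\Pr(Y\le1)\le\mathbb E(2-Y)_+\le(3+a)e^{-1-a}$. It suffices that $\ln(3+a)-1\le0.52a$. This holds at $a=1/2$, since $\ln3.5<1.26$, and for larger $a$ by comparing derivatives.

Suppose $a\le1/2$. Put $\xi=Y-y$, $v=\operatorname{Var}Y$ and
$$Q=Y(Y-1)=ay+(1+2a)\xi+\xi^2.$$
The centered summands are bounded by one, so $\mathbb E\xi^3\le v$ and $\mathbb E\xi^4\le v+3v^2$. Hence $\mathbb EQ=ay+v$, and
$$\operatorname{Var}Q\le(1+2a)^2v+2(1+2a)v+v+2v^2=4y^2v+2v^2.$$
The identity
$$2y^2(ay+v)^2-(y^2-1)(4y^2v+2v^2)=2(ay^2-v)^2$$
shows that $(\mathbb EQ)^2\ge\frac12(1-y^{-2})\operatorname{Var}Q$. By Cantelli's inequality,
$$\Pr(Y\le1)\le\Pr(Q\le0)\le\Big(\frac32-\frac1{2y^2}\Big)^{-1}.$$
The function $\ln(\frac32-\frac1{2y^2})$ is concave for $y\ge1$. It vanishes at $y=1$ and equals $\ln(23/18)>0.24$ at $y=3/2$. This proves (8).

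Now write $S=\sum_iU_i$ and put $b_i=\Pr(U_i>\lambda)$. We may assume that every $b_i<1$. Let $S'$ be the sum after conditioning each $U_i$ to be at most $\lambda$. Then
$$\mathbb ES\le\sum_ib_i+\mathbb ES',\qquad \Pr(S\le\lambda)\le e^{-\sum_ib_i}\Pr(S'\le\lambda).$$
It remains to show $\Pr(S'\le\lambda)\le e^{\lambda-\mathbb ES'}$. This is trivial if $\mathbb ES'\le\lambda$, which includes the case $\lambda=0$. Otherwise apply (8) to $Y=S'/\lambda$, and use $0.48a\ge\lambda a=\mathbb ES'-\lambda$. $\square$

*Proof (Proposition 5).* (a) Let $r_a\ge1$ satisfy $r_a+\ln2<(\lambda+\ln2)/\kappa$. If $r_a\le\lambda$, take $U=1$. Otherwise take $U=\lambda/r_a$ with probability $2^{-1/r_a}$, and $U=1$ with the remaining probability. Then (2) holds. In the second case, $2^{1/r_a}\ge1+(\ln2)/r_a$ gives
$$\mathbb EU=1-2^{-1/r_a}\Big(1-\frac\lambda{r_a}\Big)\ge\frac{\lambda+\ln2}{r_a+\ln2}>\kappa.$$
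Proposition 4(b), applied to the largest such $r_a$, gives the lower bound. If there is no such $r_a$, the bound is trivial.

For the upper bound, Proposition 4(a) and Lemma 4 give $1/2\le e^{\lambda-\kappa r_a}$.

(b) Fix $k$ with $u_k>0$, and fix $0<\gamma<\gamma_k$. Let $U=u_k$ with probability $\gamma/r_a$, and $U=0$ otherwise. By the Poisson limit theorem, (2) holds for large $r_a$. Also $\mathbb EU>\kappa$ whenever $r_a<\gamma u_k/\kappa$. Hence $\liminf\kappa r^{\rm flip}\ge F_{\rm flip}(\lambda)$.

Conversely, put $r_a=r^{\rm flip}$, which tends to infinity. Proposition 4(a) gives a variable equal to some $u>0$ with probability $q$, and to zero otherwise. With $k=\lfloor\lambda/u\rfloor$ we have
$$\kappa\le qu,\qquad u\le u_k,\qquad \Pr(\mathrm{Bin}(r_a,q)\le k)\ge\tfrac12.$$
It suffices to consider subsequences on which $k$ is constant or tends to infinity.

- If $k$ is constant, then $r_aq$ is bounded by (F2). The Poisson limit theorem gives $\limsup r_aq\le\gamma_k$, so $\limsup\kappa r_a\le\gamma_ku_k$.
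- If $k\to\infty$, then (F2) gives $r_aq\le(1+o(1))k$, so $\limsup\kappa r_a\le\lambda$. By (F3), $\lambda\le F_{\rm flip}(\lambda)$.

The formula for $\lambda\le1$ follows because $\gamma_k/k\le1+(\ln2)/2<\gamma_1$ for $k\ge2$.

(c) Put $c_*=1+1/\gamma_1$ and $\lambda_k=(k+1)\gamma_k/\gamma_{k+1}$. Since $1.678<\gamma_1<1.679$, we have $1.595<c_*<1.596$ and $\lambda_0<0.48$. At $\lambda=\lambda_0$, parts (a) and (b) show that the ratio tends to $(\lambda_0+\ln2)/\ln2=c_*$.

For the upper bound, let $F(\lambda)$ be the supremum of $\mathbb ES$ over all sums $S$ as above with $\Pr(S\le\lambda)\ge1/2$. Proposition 4(a) gives $\kappa r^{\rm all}\le F(\lambda)$. So it suffices to prove $F\le c_*F_{\rm flip}$.

The function $F$ is nondecreasing. Scaling the summands down shows that $F(\lambda)/\lambda$ is nonincreasing. Hence, for $\lambda\in[k,k+1]$,
$$F(\lambda)\le F(\lambda_k)\max(1,\lambda/\lambda_k).$$
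On the same interval,
$$F_{\rm flip}(\lambda)\ge\max\Big(\gamma_k,\frac{\gamma_{k+1}\lambda}{k+1}\Big)=\gamma_k\max(1,\lambda/\lambda_k).$$
It remains to check that $F(\lambda_k)\le c_*\gamma_k$ for every $k$.

*Case $k=0$.* Lemma 4 gives $F(\lambda_0)\le\lambda_0+\ln2=c_*\gamma_0$.

*Case $k=1$.* By (F3), $\lambda_1<2\cdot1.679\cdot\frac38<1.26$. If $\mathbb ES\ge2.67$, then (F1) gives
$$\Pr(S\le1.26)\le\frac{\mathbb E(3-\mathrm{Poi}(2.67))_+}{1.74}=\frac{e^{-2.67}\,(3+2\cdot2.67+2.67^2/2)}{1.74}<0.48.$$
So $F(\lambda_1)\le2.67<1+\gamma_1=c_*\gamma_1$.

*Case $k\ge2$.* By (F2), it suffices that $c_*-\sqrt{c_*/\gamma_k}\ge(k+1)/\gamma_{k+1}$. By (F3), this follows from
$$1.595-\sqrt{\frac{1.596}{k+2/3}}\ \ge\ \frac{k+1}{k+5/3}.$$
For $k=2$ the left side exceeds $0.82>9/11$. For $k=3$ it exceeds $0.93>6/7$. For $k\ge4$ it exceeds one. $\square$

## B Limitations

Our bounds concern certificates that use only the probability of the top class. They do not restrict certificates that exploit the architecture or invariances of the classifier. They also do not cover noise tuned to the training labels, or classifiers whose error under noise stays bounded away from zero.

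Fitting random labels measures the information that survives the noise, and a particular task may need much less. The constructions use unrestricted base classifiers, which for graphs may read node identities. The three-symbol scheme marks roughly a fraction $s^{\lambda/r_a}$ of the zeros, so its output is much denser than its input.

The results are asymptotic, and we report no experiments. For $\lambda>0.48$, Proposition 4 characterizes the optimal radius up to ties and Proposition 5 bounds it, but we do not prove a closed form.
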